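# Phantom Constraints in the Small-Step Limit of Time-Invariant Constrained LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the equality-constrained Linear Quadratic Regulator (LQR) converges to as its time step $h$ tends to zero. The system is controllable and time-invariant, and its discretization is analytic in $h$. A homogeneous, time-invariant linear constraint of any dimension is imposed at the grid points of a window that begins after the initial time. The optimal controls always converge, but the limit can obey additional differential equations that the continuous problem does not contain. We identify these phantom constraints, give a necessary and sufficient test for their absence, and show that rewriting the constraint always removes them. Among Runge–Kutta schemes with one control value per step, only those acting as $\theta$-methods avoid them for all state constraints, so no scheme of order above two does. We also find the limit of the quadratic penalty formulation for every power-law growth of its weight.

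## I. INTRODUCTION

The discrete-time LQR problems solved in robotics usually come from a continuous-time model, and one expects a finer grid to bring their solutions closer to the continuous optimum. Laine and Tomlin [1] give a Riccati-type recursion for such problems under linear equality constraints. It needs no assumption on the dimension or linear dependence of the constraints, because dependent rows are discarded during the backward pass. A user who wants a center of mass held still may therefore constrain its position, or both its position and its velocity. In continuous time these requests are the same.

After discretization they can be very different. Consider

$$\dot\xi_1=\xi_2,\qquad \dot\xi_2=\xi_3+\eta_1,\qquad \dot\xi_3=\eta_2,$$

with inputs $\eta_1,\eta_2$. Requiring $\xi_1=\xi_2=0$ on an interval forces $\eta_1=-\xi_3$ and leaves $\xi_3$ free. Now hold the inputs constant over a step, integrate exactly, and impose $\xi_1=\xi_2=0$ at both ends. This gives

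$$\tfrac{h^2}{2}(\xi_3+\eta_1)+\tfrac{h^3}{6}\eta_2=0,\qquad h(\xi_3+\eta_1)+\tfrac{h^2}{2}\eta_2=0 .$$

Hence $\eta_2=0$, and $\xi_3$ is frozen however small $h$ is. The discrete problem is feasible and has no integration error, yet it contains a constraint that nobody requested.

This raises the question of which continuous-time problem, if any, constrained LQR approximates. Our contribution is the following.

> For a controllable time-invariant system, a constraint $Cx+Du=0$ on a window beginning after the initial time, and any discretization analytic in the step, we prove that the constrained LQR solutions converge and we identify the problem that their limit solves. No assumption is made on the dimension, rank or relative degree of the constraint.

Section II reviews related work. Section III states the problem and proves the limit theorem. Section IV determines when the limit is the intended one and which integrators guarantee this. It also computes the limit for constraints on an output and its derivatives, and discusses penalties and nonlinear systems.

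## II. PRIOR WORK

Without constraints, optimal sampled-data LQR controls converge to the continuous optimum [2]. With state constraints, convergence results such as [3] assume an independence condition on the constraints, which the example above violates.

The closest work concerns overdetermined transcriptions. The authors of [4] observe that adding kinematic constraints to a collocation scheme can overconstrain it, and they introduce extra variables to compensate. In [5], an integral penalty transcription is shown to converge without constraint qualifications. The same authors give an example [6] in which exact enforcement leaves only the zero trajectory while the penalty method converges. These works exhibit or avoid the difficulty, but do not determine the limit of the overdetermined problems in general. The analogous effect in finite elements is called *locking* [7], and we borrow that word.

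Sampling is also known to move and create transmission zeros [8]–[10]. Convergence of sampled inverse systems on a finite interval is proved in [11] for relative degrees one and two. The effect studied here arises only when the constraint output is not right invertible.

Our tools are classical: $\Gamma$-convergence [12], the algebra of constant-coefficient differential equations [13], and the description of flat families by saturation and lifting of relations [14]. The row reduction in Section IV-A is a variant of the structure algorithm [15]. To our knowledge, the limit theorem, the resulting convergence criterion, the order barrier and the explicit phantom constraints are new.

## III. PROBLEM AND METHOD

The continuous problem is

$$
\begin{aligned}
\min_{u\in L^2}\quad & J(u)=|x(T)-\bar x(T)|^2_{Q_T}+\int_0^T\big(|x-\bar x|_Q^2+|u-\bar u|_R^2\big)\,dt\\
\text{s.t.}\quad & \dot x=Ax+Bu,\quad x(0)=x_{init},\\
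& Cx+Du=0\ \text{ a.e. on }\Omega=(a,b).
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and the constraint has $l$ rows. Throughout, $(A,B)$ is controllable, $0<a<b\le T$, $Q,Q_T\succeq0$, $R\succ0$, and the references $\bar x,\bar u$ are continuous.

Let $h=T/N$, $t_j=jh$ and $\delta x_j=(x_{j+1}-x_j)/h$. The discrete dynamics are

$$\delta x_j=A_hx_j+B_hu_j,\qquad x_0=x_{init},$$

where $A_h,B_h$ are real analytic near $h=0$ and equal $A,B$ there. Let $J_h$ be $J$ with the integral replaced by its left Riemann sum, and put $y_j=Cx_j+Du_j$. The discrete problem is to minimize

$$F_h=J_h+\frac h\epsilon\sum_{t_j\in[a,b)}|y_j|^2,\qquad \epsilon=\epsilon(h)\ge0. \tag{2}$$

The value $\epsilon=0$ stands for the hard constraints $y_j=0$. Both the hard and the penalized versions appear in [1]. Our statements concern their exact solutions, whichever algorithm computes them.

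We identify sequences with step functions, setting $y_j=0$ at unconstrained indices. We write $w=(x,u)$ and $\partial=d/dt$. Derivatives of $L^2$ functions are distributional.

### Phantom Constraints

The idea is to look for combinations of the discrete equations in which the leading powers of $h$ cancel. What remains must still vanish, however small its coefficient.

Let $\mathcal O$ be the ring of real power series in $h$ that converge near zero, and let $\mathcal K$ be its field of fractions. Define

$$P(h,s)=\begin{pmatrix}sI-A_h&-B_h\\ C&D\end{pmatrix},\qquad P_0(s)=P(0,s).$$

Discrete trajectories satisfy $P(h,\delta)w=(0,y)$ on the window. A row $q$ with entries in $\mathcal O[s]$ is a *certificate of order $k$* if

$$q(h,s)P(h,s)=h^kL_q(s)+O(h^{k+1}). \tag{3}$$

The rows $L_q$ obtained in this way form an $\mathbb R[s]$-module $\mathcal N_k$. The module $\mathcal N_0$ is generated by the rows of $P_0$, which are the equations of (1). Replacing $q$ by $hq$ shows that $\mathcal N_k\subseteq\mathcal N_{k+1}$. Since $\mathbb R[s]$ is Noetherian, the chain reaches a final value $\mathcal N_\infty$ at a least index $k_*$. We call the elements of $\mathcal N_\infty\setminus\mathcal N_0$ *phantom constraints*, and set

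$$\mathcal B_k=\{w\in L^2(\Omega):\ L(\partial)w=0\ \text{ for all }L\in\mathcal N_k\},\qquad 0\le k\le\infty .$$

To treat penalties, let $q^y(s)$ denote the last $l$ entries of $q(0,s)$. Consider the equations

$$L_q(\partial)w=q^y(\partial)\rho\quad\text{for every certificate $q$ of order }k. \tag{4}$$

Finitely many of them generate the rest. They include $\dot x=Ax+Bu$, and for $\rho=0$ they define $\mathcal B_k$. The *phantom cost* is

$$\Phi_k(w)=\inf\{\|\rho\|^2_{L^2(\Omega)}:\ (w,\rho)\text{ satisfies (4) on }\Omega\}\in[0,\infty].$$

### Passing to the Limit

We first show that limits of discrete trajectories obey (4).

**Lemma 1.** *If discrete trajectories satisfy $w_h\rightharpoonup w$ and $y_h/h^k\rightharpoonup\rho$ weakly in $L^2(\Omega)$, then (4) holds on $\Omega$.*

*Proof.* Write $qP=h^k\tilde L(h,s)$, so that $\tilde L(0,s)=L_q(s)$. For small $h$,

$$\tilde L(h,\delta)w_h=q(h,\delta)(0,\,y_h/h^k)$$

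at the grid points of any compact subset of $\Omega$. Multiply by $h\psi(t_j)$ with $\psi\in C_c^\infty(\Omega)$ and sum by parts. The difference quotients of $\psi$ converge uniformly to its derivatives, so the limit is (4) tested against $\psi$. ∎

The main work is to show that there are no other restrictions. We use two standard consequences of the Smith form of a real polynomial matrix $M$; see [13].

- **(S1)** For smooth $f$ on $\mathbb R$, the system $M(\partial)z=f$ has a smooth solution if and only if $q(\partial)f=0$ for every polynomial row $q$ with $qM=0$.
- **(S2)** A polynomial row annihilates all smooth solutions of $M(\partial)z=0$ if and only if it is a polynomial combination of the rows of $M$.

**Lemma 2.** *(a) Every $L^2(\Omega)$ solution of $M(\partial)z=0$ is an $L^2(\Omega)$ limit of smooth solutions on $\mathbb R$.*

*(b) If $(w,\rho)$ is a smooth solution of (4) on $\mathbb R$, there are smooth $w^1,\dots,w^k$ such that $W_h=w+hw^1+\dots+h^kw^k$ satisfies*

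$$P(h,\delta)W_h=h^k(0,\rho)+O(h^{k+1}) \tag{5}$$

*uniformly on compact sets.*

*Proof.* (a) We may assume that $M$ has full row rank. Split $M=[M'\ M'']$ and $z=(z',z'')$ so that $\det M'$ has the highest degree among the maximal minors. By Cramer's rule, $H=-M'^{-1}M''$ is proper. It therefore acts as a causal convolution that is bounded on $L^2(\Omega)$.

Extend $z''$ by zero. Then $z^0=z'-Hz''$ solves $M'(\partial)z^0=0$ on $\Omega$, so it is an exponential polynomial and extends to a solution on $\mathbb R$. The functions $(z^0+H\psi,\psi)$, with $\psi\in C_c^\infty(\Omega)$ tending to $z''$, are the required approximations.

(b) Expand

$$\hat P(h,s)=P\big(h,(e^{hs}-1)/h\big)=\sum_{i\ge0}h^iP_i(s).$$

By Taylor's theorem, (5) holds if $w^1,\dots,w^k$ solve

$$\sum_{i=1}^{j}P_{j-i}(\partial)w^i=-P_j(\partial)w+\mathbf 1_{j=k}\,(0,\rho),\qquad j=0,\dots,k .$$

Multiply equation $j$ by a polynomial row $q_{k-j}$, add, and put $q=\sum_ih^iq_i$. The left side vanishes identically exactly when $q\hat P=O(h^k)$. In that case the right side is $-L_q(\partial)w+q^y(\partial)\rho$, with $L_q$ computed from $\hat P$.

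The substitution $s\mapsto(e^{hs}-1)/h$ is an automorphism of $\mathbb R[h,s]/(h^{k+1})$ and is the identity modulo $h$. Thus $\hat P$ and $P$ produce the same pairs $(L_q,q^y)$. The right side vanishes by (4), and (S1) applies. ∎

Hard constraints require an exact solution. The next lemma supplies one at the price of a fixed power of $h$, even when the sampled system has unstable zeros.

**Lemma 3.** *There are constants $c,\kappa$ such that the following holds for small $h$. For each grid function $W$ on $[a-1,b+1]$ there is a grid function $W'$ with $P(h,\delta)W'=0$ on $[a,b]$ and*

$$\max_{[a,b+h]}|W-W'|\le c\,h^{-\kappa}\max|P(h,\delta)W| .$$

*Proof.* Take a Smith form $UPV=\operatorname{diag}(d_1,\dots,d_\sigma,0)$ over $\mathcal K[s]$, with $U,V$ unimodular and each $d_i$ monic. It can be evaluated at every small $h>0$, and all its coefficients are bounded by a fixed power of $1/h$. Each application of $\delta$ costs a factor $2/h$ and one grid point.

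Put $g=U(h,\delta)P(h,\delta)W$. Its components beyond the first $\sigma$ vanish, because the corresponding rows of $UP$ do.

For any $\lambda\in\mathbb C$, the equation $(\delta-\lambda)z=f$ reads $z_{j+1}=(1+h\lambda)z_j+hf_j$. If $|1+h\lambda|\le1$, solve it forward from zero. Otherwise solve it backward from zero. In both cases $\max|z|\le(b-a+2)\max|f|$.

Factoring $d_i$ and taking real parts, we can therefore solve $d_i(h,\delta)z_i=g_i$ on $[a-\frac12,b+\frac12]$ with $\max|z_i|\le c\max|g_i|$. Set the remaining components of $z$ to zero and let $W'=W-V(h,\delta)z$. Then $UPW'=0$. Applying the polynomial matrix $U^{-1}$ gives $PW'=0$, and only boundedly many grid points have been lost. ∎

We can now identify the limit. We write $f\ll g$ for $f/g\to0$ as $h\to0$.

**Theorem 1.** *Define a limit problem, with the dynamics and initial state of (1), as follows.*

1. *If $\epsilon=0$, or more generally $\epsilon\ll h^{2k_*}$, minimize $J$ subject to $w|_\Omega\in\mathcal B_\infty$.*
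2. *If $h^{2k+2}\ll\epsilon\ll h^{2i}$, where $0\le i\le k$ and $\mathcal N_i=\mathcal N_k$, minimize $J$ subject to $w|_\Omega\in\mathcal B_k$.*
3. *If $\epsilon/h^{2k}\to\gamma\in(0,\infty)$, minimize $J+\Phi_k(w|_\Omega)/\gamma$.*

*In each case the limit problem has a unique solution. The optimal controls of (2) converge to it in $L^2$, the states converge uniformly, and the optimal values converge.*

Taking $i=k$ in case 2 shows that every scaling $\epsilon=\gamma h^p$ with $p\ge0$ is covered.

*Proof.* Let $F$ be the limit objective, equal to $+\infty$ off its feasible set. By controllability some trajectory vanishes on $\Omega$, so $\inf F<\infty$.

If $u_h\rightharpoonup u$ in $L^2$, then Gronwall's inequality and the Arzelà–Ascoli theorem give uniform convergence of the states. Every term of $J_h$ then converges, except possibly $\int|u_h|_R^2$. Hence

$$\liminf J_h(u_h)\ge J(u),\qquad J_h(u_h)\to J(u)\iff u_h\to u\text{ in }L^2. \tag{6}$$

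*Upper bound.* We show that $\limsup\min F_h\le F(u)$ whenever $F(u)<\infty$. Take $\rho=0$ in cases 1 and 2, and a nearly optimal $\rho$ in case 3.

Lemma 2(a) approximates $w|_\Omega$, or the pair $(w|_\Omega,\rho)$ in case 3, by smooth solutions of the same equations on $\mathbb R$. These obey the dynamics, so their states at time $a$ converge. By controllability they can be joined to $x_{init}$ by changes of $u$ on $(0,a)$ that tend to zero in $L^2$. It therefore suffices to treat smooth $(w,\rho)$.

In cases 2 and 3, use the controls of $W_h$ from Lemma 2(b) on the window, starting from its state at the first constrained grid point. By (5) and Gronwall's inequality, the resulting states differ from those of $W_h$ by $O(h^{k+1})$. Thus $y_j=h^k\rho(t_j)+O(h^{k+1})$. The penalty tends to $0$ in case 2 and to $\|\rho\|^2/\gamma$ in case 3.

In case 1, the pair $(w,0)$ satisfies (4) for every $k$. Choose $k\ge\kappa$ and apply Lemma 3 to $W_h$. This gives a trajectory on the window that satisfies the dynamics and constraints exactly and lies within $O(h)$ of $w$.

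Outside the window use the cell averages of $u$. They miss the required entry state by $o(1)$. The discrete controllability Gramian converges to the positive definite Gramian on $[0,a]$, so a correction that is $o(1)$ in $L^2$ removes the mismatch. The assembled controls converge to $u$ in $L^2$, and (6) gives the upper bound.

*Lower bound.* For small $h$, problem (2) is now known to be feasible. It is coercive and strictly convex, so it has a unique solution $u_h$. The upper bound shows that $u_h$ is bounded in $L^2$ and that $\|y_h\|^2=O(\epsilon)$. Pass to a subsequence with $u_h\rightharpoonup u$.

In case 1 we have $y_h/h^{k_*}\to0$, and in case 2 we have $y_h/h^i\to0$. Lemma 1 shows that $u$ is feasible for the limit problem. In case 3, pass to a further subsequence with $y_h/h^k\rightharpoonup\rho$. By Lemma 1, the lower limit of the penalty is at least $\|\rho\|^2/\gamma\ge\Phi_k(w|_\Omega)/\gamma$. In all cases,

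$$F(u)\le\liminf F_h(u_h)\le\limsup F_h(u_h)\le\inf F .$$

So $u$ minimizes $F$, and it is the only minimizer because $F$ is strictly convex on its domain. The cost and the penalty each satisfy a lower bound and their sum converges, so $J_h(u_h)\to J(u)$. By (6) the convergence is strong, and uniqueness extends it to the whole sequence. ∎

The feedback gains before the window inherit this limit. Let $t_j\to t<a$. For small $h$ every state at $t_j$ is feasible, so the constraint-to-go of [1] is empty. With zero references, let $x^\top V_jx$ be the discrete cost-to-go and $x^\top V(t)x$ that of the limit problem. The proof above applies with initial time $t_{j+1}$ and gives $V_{j+1}\to V(t)$. Hence

$$K_j=-(R+hB_h^\top V_{j+1}B_h)^{-1}B_h^\top V_{j+1}(I+hA_h)\ \longrightarrow\ -R^{-1}B^\top V(t).$$

The policy thus prepares for the phantom constraints before the window begins.

## IV. ANALYSIS

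We say that a discretized problem *locks* if $\mathcal N_\infty\ne\mathcal N_0$. This section determines when that happens and what it does.

### A. Detection and Removal

Let $\sigma$ be the rank of $P$ over $\mathcal K(s)$. Choose $\sigma$ independent columns and form the vector of their $\sigma\times\sigma$ minors. Divide it by the greatest common divisor of its entries in $\mathcal K[s]$. Then multiply by the power of $h$ that makes it analytic and nonzero at $h=0$, and call the result $\pi(h,s)$.

**Theorem 2.** *The following are equivalent.*

*(a) With $\epsilon=0$, the solutions of (2) converge to the solution of (1) for every initial state and all references.*

*(b) $\mathcal N_\infty=\mathcal N_0$.*

*(c) Every polynomial row $q_0$ with $q_0P_0=0$ is the value at $h=0$ of a row $q$ over $\mathcal O[s]$ with $qP=0$.*

*(d) $P_0$ has rank $\sigma$ over $\mathbb R(s)$, and the entries of $\pi(0,s)$ have no common complex root.*

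*Proof.* Theorem 1 gives (b)⇒(a). Conversely, let $L\in\mathcal N_\infty\setminus\mathcal N_0$. By (S2) and a time shift, there is a smooth $\bar w$ with $P_0(\partial)\bar w=0$ and $L(\partial)\bar w\not\equiv0$ on $\Omega$. Take $\bar w$ as the reference and $x_{init}=\bar x(0)$. Then $\bar w$ solves (1) at zero cost but is infeasible for the limit problem, so (a) fails.

Assume (c), and let $q$ be a certificate of order $k\ge1$. Then $q(0,s)P_0=0$, so $q(0,s)$ has a lift $q'$ with $q'P=0$. The row $(q-q')/h$ certifies $L_q$ at order $k-1$. Induction gives (b).

Assume (b). Let $\mathcal M$ be the row module of $P$ over $\mathcal O[s]$, and let $\mathcal M'=\{p:h^kp\in\mathcal M\text{ for some }k\}$. Their values at $h=0$ are $\mathcal N_0$ and $\mathcal N_\infty$. Thus $\mathcal M'=\mathcal M+h\mathcal M'$, and so $\mathcal M'=\mathcal M+h^k\mathcal M'$ for every $k$. Since $\mathcal M'$ is finitely generated, $\mathcal M'=\mathcal M$. If $q_0P_0=0$, then $q_0P/h\in\mathcal M'$, so $q_0P=hq'P$ for some $q'$. The row $q_0-hq'$ proves (c).

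It remains to compare (c) and (d). If $\sigma=n+l$, both say that $P_0$ has full row rank, so assume $\sigma<n+l$. The ring $\mathcal O$ is a principal ideal domain, so $\mathcal O[s]$ has global dimension two and the left kernel of $P$ is projective. Seshadri's theorem [16] states that finitely generated projective modules over a one-variable polynomial ring over a principal ideal domain are free. Let the $n+l-\sigma$ rows of $Z(h,s)$ be a basis of this kernel.

The matrix $Z(0,s)$ has full row rank. Indeed, if $v(s)Z(0,s)=0$, then $vZ/h$ lies in the kernel. This forces $h$ to divide $v$, so $v=0$.

Over $\mathcal K[s]$ the kernel is a direct summand, so the maximal minors of $Z$ are coprime there. By duality of Plücker coordinates they are proportional, up to order and signs, to the entries of $\pi$. Both vectors are coprime over $\mathcal K[s]$, analytic in $h$ and nonzero at $h=0$. The factor between them is therefore a unit of $\mathcal O$.

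Finally, (c) says that the rows of $Z(0,s)$ generate the left kernel of $P_0$. This holds exactly when that kernel has rank $n+l-\sigma$ and the maximal minors of $Z(0,s)$ have no common root, which is (d). ∎

For Runge–Kutta schemes $P$ is rational in $h$, so (d) is a finite computation with polynomials. If $P_0$ has full row rank, then (c) holds trivially. This can always be arranged before discretizing.

**Corollary 1.** *Every constraint $(C,D)$ can be replaced by a constraint $(C',D')$ with at most $m$ rows that defines the same problem (1) and locks under no analytic discretization. If $D=0$, then $D'=0$.*

*Proof.* Assign an *order* $o$ and a *lead* to each nonzero constraint row $y=cx+du$. If $d\ne0$, the order is $0$ and the lead is $d$. Otherwise the order is the least $o\ge1$ with $cA^{o-1}B\neq0$, and that row is the lead. Controllability gives $o\le n$. For $j\le o$, the derivative $y^{(j)}$ along the dynamics is again a constraint row, with order $o-j$ and the same lead.

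Suppose that the leads satisfy a nontrivial linear relation with coefficients $\lambda_i$. Among the rows with $\lambda_i\ne0$, choose one of least order $o_*$ and replace it by $\sum_{\lambda_i\ne0}\lambda_iy_i^{(o_i-o_*)}$. This operation is invertible over $\mathbb R[s]$, so it preserves $\mathcal N_0$. The new row either vanishes, in which case we delete it, or has order above $o_*$.

After at most $l(n+1)$ such steps the leads are independent, so at most $m$ rows remain. Multiplying row $i$ of $C'(sI-A)^{-1}B+D'$ by $s^{o_i}$ and letting $s\to\infty$ gives its lead. Hence this transfer matrix, and with it the new $P_0$, has full row rank. Orders never decrease, so state constraints remain state constraints. ∎

Thus dependent rows should be removed before sampling, with differentiation counted as a form of dependence. After sampling, the dependence may no longer be there to detect.

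### B. Choice of Integrator

One might hope that an accurate integrator makes this preprocessing unnecessary. Consider schemes of the form

$$\delta x_j=\varphi(hA)(Ax_j+Bu_j),\qquad \frac1{\varphi(\zeta)}=1-\theta\zeta+\sum_{\nu\ge2}c_\nu\zeta^\nu, \tag{7}$$

with $\varphi$ real analytic near zero. These include every consistent Runge–Kutta method with the control held over each step. They also include exact sampling, for which $\varphi(\zeta)=(e^\zeta-1)/\zeta$.

If all $c_\nu$ vanish, (7) is the $\theta$-method. The values $\theta=0,\frac12,1$ give explicit Euler, the trapezoidal rule and implicit Euler. Since $\zeta/(e^\zeta-1)=1-\zeta/2+\zeta^2/12-\cdots$, order three or more requires $c_2=1/12$.

**Theorem 3.** *A scheme (7) is free of locking for all controllable systems and all state constraints $(D=0)$ if and only if it is a $\theta$-method. In particular, its order is at most two. It is free of locking for all controllable systems and all $(C,D)$ if and only if it is explicit Euler.*

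*Proof.* For explicit Euler, $P=P_0$ and Theorem 2(c) holds. For a $\theta$-method with $D=0$ we use the usual bilinear substitution. With $\mu=1+\theta hs$ and $E=\operatorname{diag}(I-\theta hA,I)$,

$$EP(h,s)=\operatorname{diag}(\mu I,I)\,P_0(s/\mu)\,\operatorname{diag}(I,\mu^{-1}I).$$

If $q_0P_0=0$ and $\deg q_0\le d$, then $\mu^{d+1}q_0(s/\mu)\operatorname{diag}(\mu^{-1}I,I)E$ is a polynomial lift of $q_0$. So Theorem 2(c) holds again.

One controllable system proves both converses:

$$\dot\xi_1=\xi_2,\qquad\dot\xi_2=\xi_3+\eta_1,\qquad\dot\xi_3=\xi_3+\eta_2. \tag{8}$$

The first row of $A^\nu$ is $(0,0,1)$ for all $\nu\ge2$. Hence the first row of $\varphi(hA)^{-1}\delta x=Ax+Bu$ reads

$$\delta\xi_1-\theta h\,\delta\xi_2+\Big(\sum_{\nu\ge2}c_\nu h^\nu\Big)\delta\xi_3=\xi_2 .$$

Impose $\xi_1=\xi_2=0$, which leaves $\xi_3$ arbitrary in continuous time. If $c_\nu$ is the first nonzero coefficient, subtracting multiples of the constraint rows certifies the phantom constraint $\dot\xi_3=0$ at order $\nu$.

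For a $\theta$-method, impose instead $\xi_2=0$ and $\xi_3+\eta_1=0$, which again leaves $\xi_3$ arbitrary. The second row is $\delta\xi_2-\theta h\,\delta\xi_3=\xi_3+\eta_1$. It certifies $\dot\xi_3=0$ at order one unless $\theta=0$. ∎

In particular, both the classical fourth-order method and exact sampling can lock.

### C. Constraints on an Output and Its Derivatives

We now compute the phantom constraints for the situation described in the introduction. Let $r\ge2$ and suppose that $SA^iB=0$ for $i<r-1$. Impose

$$z_i:=SA^ix=0,\qquad i=0,\dots,r-1. \tag{9}$$

In continuous time this is equivalent to $Sx=0$. The case $r=2$ is a position constraint together with its velocity constraint. Put $\Gamma_j=SA^{r-1+j}B$.

**Theorem 4.** *Use exact sampling and the constraints (9). For $0\le k\le r-1$, every $w\in\mathcal B_{2k}$ satisfies*

$$\dot x=Ax+Bu,\qquad Sx=0,\qquad \Gamma_j\dot u=0\quad(0\le j<k). \tag{10}$$

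*Suppose in addition that the matrix with block rows $S(sI-A)^{-1}B,\Gamma_0,\dots,\Gamma_{r-2}$ has full row rank over $\mathbb R(s)$. Then $\mathcal B_{2k}=\mathcal B_{2k+1}$ is exactly the set (10), and $\mathcal B_\infty=\mathcal B_{2r-2}$.*

*Proof.* The module $\mathcal N_k$ depends only on $P$ modulo $h^{k+1}$, so we may work with $\hat P$ over $\mathbb R[s][[h]]$. Invertible row operations leave every $\mathcal N_k$ unchanged. So do changes of variables that are the identity at $h=0$.

We first remove $h$ from the dynamics. With $\varphi(\zeta)=(e^\zeta-1)/\zeta$, the dynamics rows of $\hat P$ are

$$e^{hs}\varphi\big(h(A-s)\big)(s-A)x-\varphi(hA)Bu .$$

Substitute $u=e^{hs}\tilde u/\varphi(hs)$ and cancel an invertible factor. The rows become $(s-A)x-\Psi B\tilde u$, where

$$\Psi=\frac{\varphi(hA)}{\varphi(hs)\,\varphi(h(A-s))}.$$

Define $\beta_\nu$ by $1/(e^\zeta-1)=1/\zeta-1/2+\sum_{\nu\ge2}\beta_\nu\zeta^{\nu-1}$. These numbers vanish for odd $\nu$. The identity

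$$\frac{\varphi(\zeta+\omega)}{\varphi(\zeta)\varphi(\omega)}=\frac{\zeta\omega}{\zeta+\omega}\Big(1+\frac1{e^\zeta-1}+\frac1{e^\omega-1}\Big)$$

gives

$$\Psi=I+s(A-s)\sum_{\nu=2,4,\dots}\beta_\nu h^\nu X_\nu,\qquad X_\nu=\frac{s^{\nu-1}+(A-s)^{\nu-1}}{A}.$$

Here the division is exact division of polynomials. Thus $X_\nu$ is homogeneous of degree $\nu-2$ in $(A,s)$ and monic in $A$. The substitution

$$x=\tilde x-\sum_\nu\beta_\nu h^\nu X_\nu B\,s\tilde u$$

turns the dynamics rows into $(s-A)\tilde x-B\tilde u$.

Keep the row $z_0$ and replace the other constraint rows by

$$d_\alpha=z_{r-1-\alpha}-s\,z_{r-2-\alpha}=SA^{r-2-\alpha}(A-s)x,\qquad \alpha=0,\dots,r-2 .$$

Modulo the dynamics, the $\tilde x$ term equals $-SA^{r-2-\alpha}B\tilde u=0$. In the remaining terms, $A^{r-2-\alpha}(A-s)X_\nu$ is monic in $A$ and homogeneous of degree $(r-1)+(\nu-2-\alpha)$. Collecting the coefficient of each $\Gamma_j$ gives

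$$d_\alpha=-h^{\alpha+2}\sum_{j\ge0}m_{\alpha j}(hs)\,h^j\,\Gamma_j\,s\tilde u,\qquad m_{\alpha j}(0)=\beta_{\alpha+j+2}, \tag{11}$$

with scalar power series $m_{\alpha j}$.

Euler's formula $\beta_\nu=-\sum_{p\in\mathbb Z\setminus\{0\}}(2\pi\mathrm ip)^{-\nu}$ shows that

$$\beta_{\alpha+j+2}=\mathrm i^{-\alpha}\,\mathrm i^{-j}\sum_{p\ne0}(2\pi p)^{-\alpha-1}(2\pi p)^{-j-1}.$$

The sums form the Gram matrix of linearly independent sequences. Hence all leading principal minors of $[m_{\alpha j}(0)]$ are nonzero, and Gaussian elimination on $[m_{\alpha j}]$ can be carried out over power series without pivoting.

On the rows (11), this elimination adds multiples of $h^{\alpha-\alpha'}d_{\alpha'}$ to $d_\alpha$ for $\alpha'<\alpha$, which is an invertible operation. After scaling by a nonzero constant, row $\alpha$ becomes

$$h^{2\alpha+2}\big(\Gamma_\alpha s\tilde u+O(h)\big).$$

We have reduced $\hat P$ to $\Delta\Pi$, where $\Delta=\operatorname{diag}(I,I,h^2I,\dots,h^{2r-2}I)$. The block rows of $\Pi(0,s)$ are the dynamics, $Sx$, and $\Gamma_\alpha su$ for $0\le\alpha\le r-2$. This proves (10).

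Under the additional hypothesis, $\Pi(0,s)$ has full row rank. Then $q\Delta\Pi=O(h^i)$ forces $q\Delta=O(h^i)$, since the lowest nonzero coefficient of $q\Delta$ cannot annihilate $\Pi(0,s)$. The coefficient of $h^i$ in $q\Delta$ vanishes in every block whose exponent in $\Delta$ exceeds $i$. So $\mathcal N_i$ is generated by the block rows of $\Pi(0,s)$ with exponent at most $i$. ∎

Under hard constraints, therefore, each of $\Gamma_0u,\dots,\Gamma_{r-2}u$ is constant on the window in the limit. For a mechanical system with $r=2$, the actuators' contribution to the constrained acceleration cannot change. If $\Gamma_0,\dots,\Gamma_{r-2}$ have no common nonzero null vector, the whole control is constant there.

### D. Finite Penalty Perspective

For a fixed grid, the penalized solution approaches the constrained one as $\epsilon\to0$, as discussed in [1]. When the grid is refined as well, too large a weight reproduces the locking.

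**Corollary 2.** *For every scheme (7) and every state constraint, the solutions of (2) converge to the solution of (1) if $h^4\ll\epsilon\ll1$. For every such scheme of order at least three, there is a state-constrained problem whose optimal values fail to converge to that of (1) whenever $\liminf\epsilon/h^4<\infty$.*

*Proof.* Modulo $h^2$, the matrix $P$ agrees with that of a $\theta$-method. Theorem 3 gives $\mathcal N_1=\mathcal N_0$, and Theorem 1 applies with $i=0$ and $k=1$.

For the second claim, take (8) with $\xi_1=\xi_2=0$. Track a smooth feasible reference $\bar w$ with $\xi_3$ nonconstant on $\Omega$, starting from its initial state. The optimal value of (1) is zero, and $\bar w\notin\mathcal B_2$ because $c_2\ne0$. Suppose the discrete values tended to zero along a sequence with $\epsilon=O(h^4)$. Then $w_h\to\bar w$ and $y_h/h^2\to0$, contradicting Lemma 1. ∎

At the threshold, the phantom constraint becomes a cost. Take $r=2$ in Theorem 4 and assume its rank hypothesis. By (11), the equations (4) of order two are the dynamics, $Sx=0$, and

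$$\dot\rho_0-\rho_1=\tfrac1{12}\Gamma_0\dot u ,$$

where $\rho_0,\rho_1$ correspond to the position and velocity rows. The least value of $\|\rho_0\|^2+\|\rho_1\|^2$ is the squared norm of the right side in $H^{-1}(\Omega)$, the dual of $H_0^1(\Omega)$ with norm $(\|\psi\|^2+\|\dot\psi\|^2)^{1/2}$. So for $\epsilon=\gamma h^4$ the limit has the constraints of (1) and the objective

$$J(u)+\frac1{144\,\gamma}\,\|\Gamma_0\dot u\|^2_{H^{-1}(\Omega)} .$$

### E. Application to Nonlinear Trajectory Optimization

Constrained LQR is often used inside Sequential Quadratic Programming. The first phantom constraint is already present in the nonlinear discretized problem, so solving that problem accurately does not remove it.

Let $\dot x=f(x)+g(x)u$ and $z=S(x)$, with $f,g,S$ smooth on $\mathbb R^n$ and $S'(x)g(x)=0$. Then $\dot z$ depends only on $x$, and $\ddot z=\alpha(x)+\Gamma(x)u$ for smooth $\alpha,\Gamma$.

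**Proposition 1.** *Let $(x_h,u_h)$ be uniformly bounded exact trajectories, with controls constant on each step and $z=\dot z=0$ at the grid points of $\Omega$. If they converge almost everywhere to a continuously differentiable pair $(x,u)$, then $\Gamma(x)\dot u=0$ on $\Omega$.*

*Proof.* Within a step, the third derivative of $z$ is $\chi(x_h,u_h)$, where

$$\chi(x,u)=\partial_x\big(\alpha(x)+\Gamma(x)u\big)\big(f(x)+g(x)u\big).$$

Each component of $z$ has double zeros at both ends of the step. By Rolle's theorem its third derivative vanishes somewhere in the step. The fourth derivative is uniformly bounded, so $\chi(x_h,u_h)=O(h)$, and hence $\chi(x,u)=0$.

By dominated convergence the limit is a trajectory, and it has $z\equiv0$. Differentiating $\alpha(x)+\Gamma(x)u=0$ gives $\chi(x,u)+\Gamma(x)\dot u=0$. ∎

For a fully actuated manipulator with configuration $q$, mass matrix $M(q)$ and position constraint $S(q)=0$, the condition is $S'(q)M(q)^{-1}\dot u=0$. This is a necessary condition only. We do not claim a nonlinear limit theorem.

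## V. CONCLUSION

For controllable time-invariant systems with analytic discretizations, equality-constrained LQR on a window beginning after the initial time always has a small-step limit. That limit is the original problem together with finitely many additional differential constraints, and Theorem 2 decides whether any are present. No Runge–Kutta scheme of order above two with one control value per step excludes them for all state constraints. Reducing the constraint before discretizing always does.

We have not treated time-varying systems, windows beginning at the initial time, or the response of the policies to disturbances inside the window. For a window beginning at the initial time, Lemma 1 still applies, but the construction that joins the initial state to the window does not.
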